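\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathpazo}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Tr}{\mathsf{Tr}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\paren}[1]{\left(#1\right)}

\title{Private Spectral Approximation in Sliding Windows\\ by Reservoir Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Upadhyay and Upadhyay on private
matrix analysis: a differentially private spectral approximation of the last
$W$ rows of a stream can be computed in $O(dr^2\eta^{-2}\log W)$ space, where
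$d$ is the dimension, $r$ bounds the rank of the window, and $\eta$ is the
multiplicative error. We replace their approximate spectral histogram by a
fixed number of independent reservoir samples. The suffix that these samples
select has an explicit distribution, from which accuracy and privacy both
follow. We also show that our additive error is optimal up to factors of
$\log(1/\delta)$, even for rank one.
\end{abstract}

\section{Introduction}

Many statistics of a data matrix $A$ depend only on $A^\top A$. When rows
arrive over time and old rows lose their relevance, one wants to approximate
this matrix for the last $W$ rows, without storing them all and without
exposing any one of them. Upadhyay and Upadhyay~\cite{UU20} gave the first
algorithm for this task and built their framework for private matrix analysis
on it.\footnote{Theorem numbers for \cite{UU20} refer to the arXiv version of
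September 2020.}

Their proof, the only one we know of, keeps noisy sketches of several suffixes
of the stream. The list of sketches must satisfy a three-part invariant, the
\emph{approximate spectral histogram property}. A pruning routine compares the
sketches in the Loewner order, a case analysis shows that pruning restores the
invariant, and a count of singular values bounds the length of the list. We
show that all of this can be dropped. Our contributions are the following (see
Table~\ref{tab:results}).

\begin{enumerate}
\item We choose the starting points of the suffixes by independent weighted
reservoir samplers. Their number is fixed in advance, no two matrices are ever
compared, and noise is added once, at the end.

\item We deduce \cite[Theorem 1]{UU20}, with slightly better bounds
(Section~\ref{sec:main}). The only result we quote is a standard estimate for
Gaussian sample covariance matrices.

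\item We show that every private algorithm has additive error
$\Omega(d/(\eta\epsilon^2))$, even when $r=1$ (Appendix~\ref{sec:lower}). This
is not part of the proof. It determines which of the forms of the theorem stated
in~\cite{UU20} can be true.
\end{enumerate}

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|c|c|c|}
\hline
Reference & Additive error & Space \\ \hline
\cite[Theorem 1]{UU20} & $\nu\log\nu$, where $\nu=O(dL^2/\epsilon^2)$ for fixed $\eta$
 & $O\big(\frac{dr^2}{\eta^2}\log W\big)$ \\ \hline
Theorem~\ref{thm:main} & $O\big(\frac{dL}{\eta\epsilon^2}+\frac{\eta dL^2}{r\epsilon^2}\big)$
 & $O\big(\frac{dr^2}{\eta}\log W+\frac{dr}{\eta^2}\big)$ \\ \hline
Corollary~\ref{cor:unit} (rows of norm $\le1$) & $O(dL/\epsilon)$
 & $O\big(\frac{dr^2}{\eta}\log W+\frac{dr}{\eta^2}\big)$ \\ \hline
Theorem~\ref{thm:lower} (lower bound) & $\Omega\big(\frac{d}{\eta\epsilon^2}\big)$ & unrestricted \\ \hline
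\end{tabular}
\caption{$(\epsilon,\delta)$-private spectral approximation in a window of size
$W$. Here $L=2\log(2/\delta)$.}
\label{tab:results}
\end{table}

\subsection{Differential privacy in the sliding window model}

We work in the model of~\cite{UU20}. The input is a stream of row vectors
$a_1,a_2,\ldots\in\R^d$. It ends at a time $T$ that the algorithm does not know
in advance, and one output is then produced. The window at time $T$ is the
matrix $A_W$ with rows $a_{w+1},\ldots,a_T$, where $w:=\max\{T-W,0\}$. Two
streams are \emph{neighboring} if they agree except at one time, where their
rows differ by a vector of Euclidean norm at most $1$. That time may precede
the window, and the two rows may be long.

\begin{definition}[Differential privacy]\label{def:dp}
An algorithm $\mathcal M$ is $(\epsilon,\delta)$-differentially private if
$\Pr[\mathcal M(\Omega)\in E]\le e^\epsilon\Pr[\mathcal M(\bar\Omega)\in E]+\delta$
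for all $T$, all neighboring streams $\Omega,\bar\Omega$ of length $T$, and all
measurable sets $E$.
\end{definition}

A positive semidefinite matrix $S$ is an \emph{$(\eta,\zeta)$-spectral
approximation} of $A_W$ if
\[
(1-\eta)A_W^\top A_W-\zeta I\preceq S\preceq(1+\eta)A_W^\top A_W+\zeta I .
\]
Call a stream \emph{$(r,R)$-bounded} if its window has rank at most $r$ at all
times and its rows have norm at most $R$. With $R=\mathrm{poly}(W)$, these are
the hypotheses under which~\cite{UU20} bounds the length of its list. We use
them for accuracy and space, but not for privacy.

\subsection{Our techniques}

A small-space algorithm can remember only a few suffixes, and it answers with
one that starts near $w$. The obstacle to privacy is that the choice of this
suffix depends on the data. If changing one row changes which suffixes survive,
the answer may move by a factor of $1+\eta$, which is far more than the noise
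is meant to hide.

We measure a suffix by the logarithm $\phi$ of its regularized determinant, and
we allow it to start in the middle of a row, so that $\phi$ is continuous. The
contribution of a row to $\phi$ can only fall as later rows arrive. Reservoir
sampling can therefore maintain a starting point whose $\phi$-value is exactly
uniform. Take $N$ such points independently, and use the first one inside the
window. In the scale $\phi$, its distance from $w$ is a minimum of $N$ uniform
variables, truncated at the end of the stream. This distance is small, which
gives accuracy. We can use the same uniform variables for two neighboring
streams, and then the two selected matrices are close enough for the
Johnson--Lindenstrauss mechanism~\cite{BBDS12} to hide the difference. This
gives privacy. The sampling weights are a continuous form of the reverse online
leverage scores of Braverman et al.~\cite{BDM20}; Appendix~\ref{sec:related}
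credits the other ingredients.

\begin{theorem}[Informal version of Theorem~\ref{thm:main}]\label{thm:informal}
There is an efficient $(\epsilon,\delta)$-differentially private algorithm that,
on $(r,\mathrm{poly}(W))$-bounded streams, uses
$O\big(\frac{dr^2}{\eta^2}\log W\big)$ space and outputs an
$(\eta,\zeta)$-spectral approximation of $A_W$, where
\[
\zeta=O\paren{\frac{d\log^2(1/\delta)}{\epsilon^2}+\frac{d\log(1/\delta)}{\eta\epsilon^2}}.
\]
\end{theorem}

This is \cite[Theorem 1]{UU20} with the factor $\log\nu$ removed and the
dependence on $\eta$ displayed. The lower bound of Theorem~\ref{thm:lower}
settles two points in the comparison. First, the additive error in~\cite{UU20}
is written without $\eta$, but a factor $1/\eta$ is unavoidable, so it must be
read into the constant there. Our bound is $O(d\log^2(1/\delta)/\epsilon^2)$
with an absolute constant if $\eta\ge1/\log(1/\delta)$, and for every $\eta$ if
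the rows have norm at most $1$ (Corollary~\ref{cor:unit}). Second, Theorems 3
and 4 and Table 1 of~\cite{UU20} state additive errors that depend on $r$
instead of $d$. These forms are false for every algorithm when $r$ is fixed and
$d$ is large. The form to be proved is the one with $d$.

\section{Notation and Preliminaries}

Logarithms are natural, and $\norm{\cdot}$ is the Euclidean or spectral norm.
We count space in real numbers and assume exact arithmetic and exact uniform
and Gaussian samples.

\paragraph{Linear algebra.}
We write $P\preceq Q$ if $Q-P$ is positive semidefinite. For positive definite
$d\times d$ matrices $P$ and $Q$, let $e^{x_1},\ldots,e^{x_d}$ be the
eigenvalues of $Q^{-1}P$, and put
\[
\rho(P,Q):=|x_1|+\cdots+|x_d|.
\]
Then $\rho$ is symmetric and $P\succeq e^{-\rho(P,Q)}Q$. Since
$\sum_ix_i=\log\det P-\log\det Q$, we also have
\begin{equation}\label{eq:rho}
|\log\det P-\log\det Q|\le\rho(P,Q),
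\quad\text{with equality if $P\preceq Q$ or $Q\preceq P$.}
\end{equation}

\paragraph{Probability distributions.}
Let $\cN(0,P)^m$ be the law of an $m\times d$ matrix whose rows are independent
centered Gaussians with covariance $P$. We need two standard facts about it.

\begin{theorem}[{Koltchinskii--Lounici \cite[Theorem 4]{KL17}}]\label{thm:KL}
There is an absolute constant $C_0\ge1$ such that, for $Y\sim\cN(0,\Gamma)^m$,
\[
\E\norm{\tfrac1mY^\top Y-\Gamma}\le
C_0\max\Big\{\sqrt{\norm{\Gamma}\Tr(\Gamma)/m},\ \Tr(\Gamma)/m\Big\}.
\]
\end{theorem}

The second fact is the privacy of the Johnson--Lindenstrauss
mechanism~\cite{BBDS12,She19,AKT23}. Appendix~\ref{sec:aux} gives the short
computation for the form we use.

\begin{lemma}\label{lem:gauss}
Let $0<\epsilon_0\le L$ and $\rho(P,Q)\le\epsilon_0/\big(8(\sqrt{mL}+L)\big)$.
Then $\cN(0,P)^m(E)\le e^{\epsilon_0}\,\cN(0,Q)^m(E)+e^{-L}$ for every
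measurable set $E$.
\end{lemma}

\section{Log-determinant reservoirs}\label{sec:main}

Fix $\sigma\ge1$, and think of row $a_i$ as spread evenly over the time interval
$(i-1,i]$. For an integer $t$ and a real $s\in[0,t]$, define
\[
G_t(s):=\int_s^t a_{\lceil u\rceil}^\top a_{\lceil u\rceil}\,du,\qquad
K_t(s):=\sigma^2I+G_t(s),\qquad
\phi_t(s):=\log\det\paren{\sigma^{-2}K_t(s)}.
\]
Thus $G_T(w)=A_W^\top A_W$. The function $\phi_t$ is continuous and
nonincreasing, and $\phi_t(t)=0$. Let $b$ be an integer with $\phi_t(b)>0$.
Differentiating the log-determinant at non-integer $s$ shows that
\begin{equation}\label{eq:density}
p_t(s):=\frac{-\phi_t'(s)}{\phi_t(b)}
=\frac{a_{\lceil s\rceil}K_t(s)^{-1}a_{\lceil s\rceil}^\top}{\phi_t(b)}
\end{equation}
is a probability density on $(b,t)$.

\begin{definition}[Reservoir]
A reservoir started at time $b$ stores $G_t(b)$ at time $t$. It is initially
\emph{empty}. Once nonempty, it also stores a \emph{checkpoint} $s\in(b,t)$,
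the row $a_{\lceil s\rceil}$, and the matrix $G_t(s)$. It processes
$a_{b+1},a_{b+2},\ldots$ by Algorithm~\ref{alg:update}.
\end{definition}

\begin{algorithm}[H]
\caption{{\scshape Update-Reservoir}$(a_t)$}\label{alg:update}
\begin{algorithmic}[1]
\State If $a_t=0$, {\bf return}. Otherwise {\bf add} $a_t^\top a_t$ to the stored matrices.
\State If there is a checkpoint $s$, then with probability $p_t(s)/p_{t-1}(s)$ keep it and {\bf return}.
\State {\bf Draw} a new checkpoint $s$ from $p_t$ conditioned on $(t-1,t)$, and store it with $a_t$ and $G_t(s)=(t-s)a_t^\top a_t$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:reservoir}
At time $t$, the reservoir is empty if $\phi_t(b)=0$. Otherwise its checkpoint
has density $p_t$.
\end{lemma}
\begin{proof}
We use induction on $t$. A zero row changes neither the reservoir nor the
density. If $a_t$ is the first nonzero row, then $p_t$ is supported on $(t-1,t)$
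and Step 3 samples from it. For a later row and $s<t-1$, we have
$K_t(s)\succeq K_{t-1}(s)$ and $\phi_t(b)\ge\phi_{t-1}(b)$, so
$p_t(s)\le p_{t-1}(s)$ by~\eqref{eq:density}. Step 2 is therefore well defined
and leaves density $p_t$ on $(b,t-1)$. The remaining mass equals
$\int_{t-1}^tp_t$, and Step 3 distributes it according to $p_t$.
\end{proof}

Algorithm~\ref{alg:main} runs $N$ independent reservoirs and starts a new batch
every $W$ steps. Its parameters are
\begin{equation}\label{eq:params}
L:=2\log\frac2\delta,\quad
m:=\Big\lceil 2r\Big(\frac{40C_0}{\eta}\Big)^2\Big\rceil,\quad
\sigma:=\frac{192(\sqrt{mL}+L)}{\epsilon},\quad
N:=\Big\lceil\frac{12r}{\eta}\log(1+2WR^2)\Big\rceil .
\end{equation}

\begin{algorithm}[H]
\caption{{\scshape Sliding-Priv-Reservoir}}\label{alg:main}
\begin{algorithmic}[1]
\Require A stream of rows, and parameters $W,r,R,\eta,\epsilon,\delta$.
\Ensure A positive semidefinite matrix $S$, when the stream ends at time $T$.
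\State At each time $b=0,W,2W,\ldots$, {\bf start} $N$ independent reservoirs. Discard them at time $b+2W$.
\State At time $T$, {\bf take} the batch started at $b:=W\lfloor w/W\rfloor$. \Comment{$b\le w$ and $T-b<2W$.}
\State {\bf Let} $s^*$ be its smallest checkpoint in $[w,T]$, or $s^*:=T$ if there is none.
\State {\bf Sample} $X\sim\cN(0,K_T(s^*))^m$, and let $M:=\frac1mX^\top X-\sigma^2I$.
\State {\bf Output} the matrix $S$ obtained from $M$ by replacing its negative eigenvalues by $0$.
\end{algorithmic}
\end{algorithm}

From now on $b$ is as in Step 2, and we drop the subscript $T$. The next lemma
describes the selected matrix without reference to the reservoirs.

\begin{lemma}[Law of the selected suffix]\label{lem:law}
Let $\xi$ be the minimum of $N$ independent uniform variables on $[0,1]$, and let
$s_\xi$ be the first point of $[w,T]$ at which
\begin{equation}\label{eq:level}
\phi(s_\xi)=\max\{\phi(w)-\xi\phi(b),\,0\}.
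\end{equation}
For every stream, $K(s^*)$ has the same distribution as $K(s_\xi)$.
\end{lemma}
\begin{proof}
The point $s_\xi$ exists by continuity. The matrices $K(s)$ form a chain in the
Loewner order, so by~\eqref{eq:rho} the value $\phi(s)$ determines $K(s)$. It
therefore suffices to compare $\phi(s^*)$ and $\phi(s_\xi)$, both of which lie in
$[0,\phi(w)]$. Let $0<y\le\phi(w)$ and $x:=(\phi(w)-y)/\phi(b)$. The interval
$\{s\in[w,T]:\phi(s)\ge y\}$ has mass $x$ under $p_T$, and $\phi(s^*)<y$ exactly
when all $N$ checkpoints miss it. By Lemma~\ref{lem:reservoir},
\[
\Pr[\phi(s^*)<y]=(1-x)^N=\Pr[\xi>x]=\Pr[\phi(s_\xi)<y].\qedhere
\]
\end{proof}

\begin{theorem}[Private spectral approximation in a sliding window]\label{thm:main}
Let $1\le r\le d$, $W\ge2$, $R\ge1$, $\eta,\delta\in(0,1)$ and
$0<\epsilon\le L=2\log(2/\delta)$; this range includes every $\epsilon\le1$.
Algorithm~\ref{alg:main} has the following properties, with absolute implied
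constants.
\begin{enumerate}
\item It is $(\epsilon,\delta)$-differentially private on all streams.
\item On an $(r,R)$-bounded stream, with probability at least $9/10$, its output
is an $(\eta,\zeta)$-spectral approximation of $A_W$, where
\[
\zeta:=\frac{2\eta\sigma^2d}{r}
=O\paren{\frac{dL}{\eta\epsilon^2}+\frac{\eta dL^2}{r\epsilon^2}}.
\]
\item On an $(r,R)$-bounded stream, it uses
$O\big(\frac{dr^2}{\eta}\log(WR)+\frac{dr}{\eta^2}\big)$ space and
$O\big(\frac{dr^3}{\eta}\log(WR)\big)$ time per row in the worst case. The
output is given as $S=\widetilde A^\top\widetilde A$, where $\widetilde A$ has
$O(r/\eta^2)$ rows.
\end{enumerate}
\end{theorem}

We prove accuracy, privacy and the space bound in turn. For the first two,
Lemma~\ref{lem:law} lets us assume that Step 4 uses $K(s_\xi)$.

\begin{lemma}[Accuracy guarantee]\label{lem:accuracy}
Part 2 of Theorem~\ref{thm:main} holds.
\end{lemma}
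\begin{proof}
The rows after time $b$ lie in two windows, so $G(b)$ has rank at most $2r$ and
norm at most $2WR^2$. Hence $\phi(b)\le2r\log(1+2WR^2)\le\eta N/6$. Except with
probability $(1-3/N)^N\le e^{-3}<1/20$, we have $\xi\le3/N$. Fix such a $\xi$.
By~\eqref{eq:rho} and~\eqref{eq:level}, $\rho(K(s_\xi),K(w))\le\eta/2$, so
$K(s_\xi)\succeq(1-\eta/2)K(w)$. In terms of $H:=G(s_\xi)$,
\begin{equation}\label{eq:cut}
\paren{1-\tfrac\eta2}A_W^\top A_W-\tfrac\eta2\sigma^2I\preceq H\preceq A_W^\top A_W .
\end{equation}
In particular, $H$ has rank at most $r$.

Put $\mu:=\sigma^2d/r\ge\sigma^2$ and $D:=H+\mu I$. The rows of $XD^{-1/2}$ have
covariance $\Gamma:=D^{-1/2}(H+\sigma^2I)D^{-1/2}$. Every eigenvalue of $\Gamma$
is at most $1$, and all but at most $r$ of them equal $r/d$. So
$\Tr(\Gamma)\le2r$, and the expectation in Theorem~\ref{thm:KL} is at most
$\eta/40$. By Markov's inequality, except with probability $1/20$,
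\[
-\tfrac\eta2(H+\mu I)\preceq M-H\preceq\tfrac\eta2(H+\mu I).
\]
Together with~\eqref{eq:cut}, this gives
\[
(1-\eta)A_W^\top A_W-\eta\mu I\preceq M\preceq(1+\eta)A_W^\top A_W+\eta\mu I .
\]
Thus no eigenvalue of $M$ is below $-\eta\mu$, and
$M\preceq S\preceq M+\eta\mu I$. The claim follows because $\zeta=2\eta\mu$.
\end{proof}

\begin{lemma}[Privacy guarantee]\label{lem:privacy}
Part 1 of Theorem~\ref{thm:main} holds.
\end{lemma}
\begin{proof}
Take two neighboring streams, and mark the quantities of the second with a bar.
The times $b,w$ and the law of $\xi$ do not depend on the rows. It suffices to
prove the privacy inequality for each fixed $\xi\in[0,1]$ and then average.

\emph{Changing the row.} Fix $s\in[0,T]$ and a column vector $x$. The number
$\sqrt{x^\top K(s)x}$ is the Euclidean norm of
$(\sigma x,\sqrt{c_1}\,a_1x,\ldots,\sqrt{c_T}\,a_Tx)$, where $c_i\in[0,1]$ is
the length of $(i-1,i]\cap(s,T]$. Passing to the other stream changes this norm
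by at most $\norm{x}\le\sigma^{-1}\sqrt{x^\top K(s)x}$. Hence
$\bar K(s)\preceq e^{2/\sigma}K(s)$, and likewise with the streams exchanged.
As $K(s)-\bar K(s)$ has rank at most two, at most two eigenvalues of
$\bar K(s)^{-1}K(s)$ differ from $1$. Therefore
\begin{equation}\label{eq:row}
|\phi(s)-\bar\phi(s)|\le\rho\big(K(s),\bar K(s)\big)\le\gamma:=4/\sigma
\qquad\text{for all }s.
\end{equation}

\emph{Changing the starting point.} Applying~\eqref{eq:row} at $w$ and at $b$ in
formula~\eqref{eq:level} gives $|\phi(s_\xi)-\bar\phi(\bar s_\xi)|\le2\gamma$.
The matrices $\bar K(s_\xi)$ and $\bar K(\bar s_\xi)$ come from the same stream,
so they are comparable, and equality holds in~\eqref{eq:rho}:
\begin{equation}\label{eq:start}
\rho\big(\bar K(s_\xi),\bar K(\bar s_\xi)\big)
=|\bar\phi(s_\xi)-\bar\phi(\bar s_\xi)|
\le|\bar\phi(s_\xi)-\phi(s_\xi)|+2\gamma\le3\gamma .
\end{equation}

By the choice of $\sigma$, we have $3\gamma=(\epsilon/2)/\big(8(\sqrt{mL}+L)\big)$.
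Apply Lemma~\ref{lem:gauss} with $\epsilon_0=\epsilon/2$, first
to~\eqref{eq:row} at $s_\xi$ and then to~\eqref{eq:start}. For every measurable $E$,
\[
\cN\big(0,K(s_\xi)\big)^m(E)\le
e^\epsilon\,\cN\big(0,\bar K(\bar s_\xi)\big)^m(E)+(1+e^{\epsilon/2})e^{-L}.
\]
The last term is at most $2e^{-L/2}=\delta$, and $S$ is a function of $X$ alone.
\end{proof}

\begin{lemma}[Space complexity]\label{lem:space}
Part 3 of Theorem~\ref{thm:main} holds.
\end{lemma}
\begin{proof}
At most $2N$ reservoirs exist at any time. Each stores a time relative to its
start, a row, and two matrices of rank at most $2r$. Keep each matrix as
$B^\top B$, where $B$ has at most $2r$ rows. To add $a_t^\top a_t$, append $a_t$
to $B$ and replace $B$ by $U^\top B$, where the columns of $U$ are an orthonormal
basis of the column space of $B$. To evaluate~\eqref{eq:density} before and
after the addition, use
\[
\det(I+\sigma^{-2}B^\top B)=\det(I+\sigma^{-2}BB^\top),\qquad
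\sigma^2(\sigma^2I+B^\top B)^{-1}=I-B^\top(\sigma^2I+BB^\top)^{-1}B .
\]
On $(t-1,t)$ we have $\phi_t(s)=\log(1+(t-s)q)$ with $q:=\norm{a_t}^2/\sigma^2$,
so a new checkpoint can be drawn as $s=t-((1+q)^u-1)/q$ with $u$ uniform on
$(0,1)$. Each reservoir thus needs $O(dr)$ space and $O(dr^2)$ time per row.

At the end, $X=\Phi_1B+\sigma\Phi_2$, where $B^\top B=G(s^*)$ and $\Phi_1,\Phi_2$
are independent standard Gaussian matrices with $m$ rows. A thin singular value
decomposition of $X$ gives $S=\widetilde A^\top\widetilde A$ with at most $m$
rows, in $O(md)$ space. The total space is $O(Ndr+md)$.
\end{proof}

Lemmas~\ref{lem:accuracy}, \ref{lem:privacy} and~\ref{lem:space} prove
Theorem~\ref{thm:main}. Taking $R=\mathrm{poly}(W)$ gives
Theorem~\ref{thm:informal}.

\section{Applications}

Any function of $S$ is private. For instance, on the event in
Theorem~\ref{thm:main}, $x^\top Sx$ estimates the directional variance
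$\norm{A_Wx}^2$ within $\eta\norm{A_Wx}^2+\zeta$ for all unit vectors $x$ at
once. With $\theta:=\zeta/\eta$, the same event gives a regularized guarantee of
the shape used in \cite[Theorem 3]{UU20}:
\[
(1-\eta)(A_W^\top A_W+\theta I)\preceq S+\theta I\preceq(1+\eta)(A_W^\top A_W+\theta I).
\]
When the rows are short, less noise is needed and the factor $1/\eta$ in $\zeta$
disappears.

\begin{corollary}[Rows of norm at most one]\label{cor:unit}
Let $R=1$. Scale any longer row down to norm $1$, and run
Algorithm~\ref{alg:main} with $\sigma^2:=96(\sqrt{mL}+L)/\epsilon$. Then
Theorem~\ref{thm:main} holds with $\zeta=O(dL/\epsilon)$.
\end{corollary}
\begin{proof}
Now $\bar K(s)\preceq K(s)+I\preceq e^{1/\sigma^2}K(s)$, and likewise with the
streams exchanged. So~\eqref{eq:row} holds with $\gamma=2/\sigma^2$, which is the
same number as before. The rest of the proof uses only $\sigma\ge1$. Finally,
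$2\eta\sigma^2d/r=O\big(\frac d\epsilon(\sqrt{L/r}+\eta L/r)\big)=O(dL/\epsilon)$.
\end{proof}

\section{The big picture and open questions}

The log-determinant serves three purposes here. Its increments shrink as rows
arrive, so it can be sampled in a stream. It changes little between neighboring
streams. Along the suffixes of one stream, its differences equal the distance
$\rho$, which controls both accuracy and privacy. It would be interesting to find
other sliding window problems that have such a potential.

We have treated a single release of a spectral approximation, and have not
revisited the results of~\cite{UU20} on principal component analysis or continual
release. Our reservoirs hold raw rows, which Definition~\ref{def:dp} permits. Can
they support many releases at a cost below that of composition? Also, can the
factor $r^2$ in the space bound be lowered to $r$ with the same additive error?

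\appendix

\section{Related Work}\label{sec:related}

\paragraph{Private spectral approximation.}
Releasing Gaussian samples with a regularized covariance, and then subtracting
the regularizer, is due to Blocki et al.~\cite{BBDS12}. Sheffet~\cite{She19}
sharpened the analysis, and~\cite{UU20} uses the same mechanism. Alabi et
al.~\cite{AKT23} apply Gaussian sampling to a covariance estimate that is stable
in a relative norm. We take the same view, and obtain the stability from
Lemma~\ref{lem:law}.

\paragraph{Non-private sliding windows and sampling.}
Storing a few suffixes is the idea behind smooth histograms~\cite{BO07} and their
spectral version~\cite{BDM20}. Braverman et al.~\cite{BDM20} also introduced
reverse online leverage scores, and they thin a sample of rows as these scores
fall. Cohen, Musco and Pachocki~\cite{CMP16} bounded sums of online leverage
scores by a log-determinant. In those works the sampled rows form the
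approximation, whereas here they only mark where exact suffixes begin. The rule in
Algorithm~\ref{alg:update} is that of weighted reservoir sampling~\cite{Cha82}
and resembles the shrinking dartboard algorithm~\cite{GVW10}. Restarting samplers
every $W$ steps is also standard; see~\cite{BOZ09}. Epasto et al.~\cite{ELVZ17}
observe that reservoir sampling of starting points fails when it ignores the
objective. What we add is the choice of checkpoints that are uniform in $\phi$,
and the resulting coupling of neighboring streams.

\paragraph{General privacy transformations.}
Later works make smooth histograms private through smooth
sensitivity~\cite{BGMZ23}, or by running them on private continual-release
algorithms~\cite{EMM23}. Gogate, Tomashevsky and Zhou~\cite{GTZ26} treat monotone
statistics of insertion-only streams. These transformations concern scalar
statistics and do not give Theorem~\ref{thm:main}.

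\section{Auxiliary lemma}\label{sec:aux}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
After a linear change of coordinates, $P=I$ and
$Q=\mathrm{diag}(e^{-x_1},\ldots,e^{-x_d})$, where
$\sum_i|x_i|=\rho:=\rho(P,Q)$. At $g\sim\cN(0,I)^m$, the logarithm of the ratio
of the two densities is
\[
Z=\frac12\sum_{j=1}^m\sum_{i=1}^d\big((e^{x_i}-1)g_{ji}^2-x_i\big).
\]
It suffices to show that $\Pr[Z>\epsilon_0]\le e^{-L}$. Put
$h:=2L/\epsilon_0\ge2$. The hypothesis gives
$h\rho\le\frac14\min\{1,\sqrt{L/m}\}$. Hence $|x_i|\le1/8$, and
$y_i:=h(e^{x_i}-1)$ satisfies $|y_i|\le2h|x_i|\le1/2$. For $|x|,|y|\le1/2$ we have
$\E e^{yg_{ji}^2/2}=(1-y)^{-1/2}$, $-\log(1-y)\le y+y^2$, and $e^x-1-x\le x^2$. So
\[
\log\E e^{hZ}=\frac m2\sum_i\big(-\log(1-y_i)-hx_i\big)
\le\frac m2\sum_i\big(hx_i^2+4h^2x_i^2\big)\le\frac52mh^2\rho^2\le L .
\]
By Markov's inequality, $\Pr[Z>\epsilon_0]\le e^{L-h\epsilon_0}=e^{-L}$.
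\end{proof}

\section{Lower Bound on the Additive Error}\label{sec:lower}

We use a reconstruction argument in the tradition of~\cite{DN03,HR12}. It needs
only one row, so it applies for every $W$ and every $r\ge1$.

\begin{theorem}\label{thm:lower}
Let $d\ge2$, $0<\eta\le1/2$, $0<\epsilon\le1$ and $\delta\le\epsilon/100$.
Suppose that an $(\epsilon,\delta)$-differentially private algorithm outputs an
$(\eta,\zeta)$-spectral approximation with probability at least $9/10$ whenever
the stream is a single row of norm at most $2\sqrt d/(\eta\epsilon)$. Then
$\zeta\ge d/(640\eta\epsilon^2)$.
\end{theorem}
\begin{proof}
Let $k:=\lfloor1/\epsilon\rfloor\ge1/(2\epsilon)$ and $n:=d-1\ge d/2$. It suffices
to rule out $\zeta\le k^2n/(80\eta)$, so assume this inequality. For
$x\in\{\pm1\}^n$, consider the row $a_x:=(k\sqrt n/\eta,\ kx/2)$, which satisfies
the norm bound.

Suppose that one matrix $S$ is an $(\eta,\zeta)$-spectral approximation of both
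$a_x$ and $a_y$, where $x\ne y$. The vectors $u:=(a_x+a_y)/2$ and $v:=(a_x-a_y)/2$
are orthogonal. The vector $z:=u/\norm{u}^2+\eta v/\norm{v}^2$ therefore has inner
product $1+\eta$ with $a_x$ and $1-\eta$ with $a_y$, and so
\[
(1-\eta)(1+\eta)^2-\zeta\norm{z}^2\le zSz^\top\le(1+\eta)(1-\eta)^2+\zeta\norm{z}^2 .
\]
Since $\norm{u}^2\ge k^2n/\eta^2$, it follows that
\[
\frac{3\eta}4\le\eta(1-\eta^2)\le\frac{\zeta}{\norm{u}^2}+\frac{\zeta\eta^2}{\norm{v}^2}
\le\frac\eta4+\frac{\zeta\eta^2}{\norm{v}^2}.
\]
Thus $\norm{v}^2\le2\eta\zeta$, and $x$ and $y$ differ in
$4\norm{v}^2/k^2\le n/10$ coordinates.

Decode the output $S$ as the lexicographically first $y$ for which $S$
approximates $a_y$, or as a fixed string if there is none. On every input $a_x$,
the expected fraction of wrong coordinates is at most $1/10+1/10=1/5$.

Now let $x,x'$ differ only in coordinate $i$, and let $q,q'$ be the probabilities
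that this coordinate is decoded wrongly on $a_x,a_{x'}$. The two rows are joined
by $k$ neighboring steps, so
$1-q\le e^{k\epsilon}q'+ke^{k\epsilon}\delta\le eq'+e/100$, and symmetrically.
Adding the two inequalities gives $(q+q')/2\ge(1-e/100)/(1+e)>1/4$. Averaging over
$x$ and $i$ contradicts the bound $1/5$.
\end{proof}

\end{document}
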